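\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\st}{\sigma^{\mathrm{true}}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}

\title{Existence, H\"older Stability and Interior Nonuniqueness\\
for Electrical Impedance Tomography\\ with Finitely Many Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computational methods for electrical impedance tomography (EIT) seek a conductivity that reproduces finitely many pairs of boundary voltages and currents. We study the set of all such conductivities, for any finite number of pairs and in every dimension $n\ge2$. For Lipschitz conductivities known in a boundary layer, we prove that the distance to this set is bounded by a power of the current error. Every exponent below $1/2$ is allowed, larger exponents than $1/2$ fail, and no bound on the Lipschitz constant is needed. This establishes, for that class, the stability assumption underlying the neural stream function method. Without the layer the assumption can fail. We also prove that any Lipschitz conductivity on an interior ball can be completed to one with exactly the measured currents. Finally, among smooth data of finite type that satisfy conservation and reciprocity, those produced by smooth scalar conductivities form an open set. For $n\ge3$ we characterize this set by a linear feasibility condition. All these results follow from an exact correction scheme based on the second derivative of the forward map.
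\end{abstract}

\section{Introduction}

In electrical impedance tomography (EIT), voltages are applied to the surface of a body and the resulting currents are used to infer its conductivity. The complete Dirichlet-to-Neumann map determines a bounded conductivity in the plane \cite{AP} and a Lipschitz conductivity in higher dimensions \cite{CR}, although uniqueness fails for bounded measurable conductivities in dimension three \cite{OAI}. Even under a priori smoothness bounds, the dependence on the data is only logarithmic \cite{Ale,Man}.

A computation uses finitely many voltages $f_1,\dots,f_M$ and their currents $g_1,\dots,g_M$. Uniqueness and stability are known when the conductivity belongs to a suitable finite dimensional family and $M$ is large enough \cite{APSS,AS,Har}. Without such a restriction, the natural object is the set $\M$ of all conductivities that reproduce the data. It is the zero set of the functional of Kohn and Vogelius \cite{KV} and of the loss in the neural stream function method of Li \cite{Li}. Li proves that this loss controls the current error. To pass from currents to conductivities, he assumes that a small current error forces a small uniform distance to $\M$ \cite[Assumption~4.3]{Li}. This leads to three questions. Does such an estimate hold, and at what rate? What do the elements of $\M$ have in common? For which data, possibly noisy, is $\M$ nonempty?

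Earlier work answers these questions for special fields, for finitely many numbers, or approximately. Coated spheres are invisible to linear voltages \cite{HS}, and radial multilayer structures suppress finitely many polarization tensors \cite{AKLL}. Chesnel, Hyv\"onen and Staboulis \cite{CHS} construct perturbations of the unit conductivity that are invisible to finitely many point electrodes. The exact cloak of \cite{GLU} is singular and anisotropic, while its regular \cite{KSVW} and isotropic \cite{GKLU} versions are approximate. On the side of existence, response matrices of planar networks are characterized in \cite{CIM}, and the range of the complete forward map is studied in \cite{CMMS,IM}. Camar-Eddine and Seppecher \cite{CS} show that nonlocal Dirichlet forms arise as limits of conduction energies in dimension three. In our problem each current is a function, so exact agreement means infinitely many equations. Moreover, the linearized equations can have an infinite dimensional cokernel, already for the unit conductivity and the voltages $x_1,x_2$.

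In this paper we prove the following results for arbitrary $M$.
\begin{enumerate}
\item \emph{Stability} (Theorem~\ref{thm:stability}). Suppose that $\sigma$ agrees with the true Lipschitz conductivity in a boundary layer and has a small current error $\eta$. For every $\kappa<1/2$, a smooth scalar perturbation of size at most $\eta^\kappa$ makes all $M$ currents exact. No estimate on $\sigma$ away from the layer is used. The exponent cannot exceed $1/2$, and the layer cannot be omitted (Proposition~\ref{prop:sharp}).
\item \emph{Interior nonuniqueness} (Theorem~\ref{thm:interior}). The conductivity can be prescribed arbitrarily on an embedded ball without changing any of the $M$ currents. The resulting conductivity is scalar, positive and Lipschitz. In a simply connected planar domain, this applies to every compact subset.
\item \emph{Existence} (Theorem~\ref{thm:existence}). Consider smooth data that satisfy conservation and reciprocity and do not vanish to infinite order. They come from a smooth scalar conductivity exactly when all nearby such data can be fitted with arbitrarily small error. For $n\ge3$, this holds if and only if
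\[
g_i(x)=\int_{\partial\Omega}J(x,y)\bigl(f_i(x)-f_i(y)\bigr)\,ds(y),\qquad i=1,\dots,M,
\]
for one smooth, symmetric and strictly positive kernel $J$.
\end{enumerate}
Thus approaching the solution set is a H\"older stable problem, while information about the interior must come from additional assumptions such as bounds on the conductivity.

The proofs rest on one construction. Any small symmetric bilinear form on a tiny ball can be imitated, to any polynomial order, by a scalar perturbation whose amplitude is about the square root of the norm of the form. Reciprocity allows us to write the current error as a sum of such forms over a thin shell. Cancelling them leaves a much smaller error, which we cancel in the next shell. The use of quadratic effects in an iteration goes back to Nash \cite{Nash}, and localized correction of underdetermined equations is familiar from \cite{Cor}. We also use a lemma on quadratic maps from control theory \cite{AgS}. The changes of variables in Theorem~\ref{thm:interior} come from \cite{GKLU,GLU,KSVW}. The tubes in Theorem~\ref{thm:existence} follow the idea of \cite{CS}, and the kernel condition is a continuous analogue of the balance of forces in a web under tension \cite{BMMS}.

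Section~\ref{sec:problem} sets up the problem and collects the tools. Section~\ref{sec:correction} develops the correction scheme. Stability and nonuniqueness are treated in Section~\ref{sec:stability}, and existence in Section~\ref{sec:existence}. Section~\ref{sec:conclusion} lists the remaining questions. Two longer constructions are deferred to the appendices.

\section{The inverse problem and preliminary results}\label{sec:problem}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with connected boundary, either convex or of class $C^{1,1}$. We denote the outer normal by $\nu$ and set
\[
\Omega^\tau=\{x\in\Omega:\dist(x,\partial\Omega)<\tau\}.
\]
A \emph{conductivity} is a bounded, measurable, uniformly positive definite field of symmetric matrices. Scalar conductivities are identified with positive functions. We write $a_\sigma(u,v)=\int\sigma\nabla u\cdot\nabla v\,dx$ and call an $H^1$ weak solution of $\diver(\sigma\nabla u)=0$ a $\sigma$-solution. If $u$ is the $\sigma$-solution with trace $f$, then $\langle\Lambda_\sigma f,v\rangle=a_\sigma(u,v)$ defines the Dirichlet-to-Neumann map. We omit trace symbols in boundary pairings, and $\|h\|_{C^m}$ is the largest supremum norm of a derivative of order at most $m$.

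Fix voltages $f_1,\dots,f_M\in H^{1/2}(\partial\Omega)$. We assume that $1,f_1,\dots,f_M$ are linearly independent, since a dependent voltage carries no new information. For currents $g_i\in H^{-1/2}(\partial\Omega)$, define the current error by
\[
\eta(\sigma)=\Bigl(\frac1M\sum_{i=1}^M\|\Lambda_\sigma f_i-g_i\|_{H^{-1/2}(\partial\Omega)}^2\Bigr)^{1/2}.
\]
Its square is the residual $\mathcal R(\sigma)$ of \cite{Li}. The data $(f,g)$ are \emph{compatible} if
\begin{equation}\label{eq:compatible}
\langle g_i,1\rangle=0,\qquad \langle g_i,f_j\rangle=\langle g_j,f_i\rangle,\qquad 1\le i,j\le M.
\end{equation}
These are conservation and reciprocity, and they hold for the data of every conductivity.

\subsection{Unique continuation}

We say that $\sigma$ is \emph{$N$-regular} on a set if it is scalar there, satisfies $N^{-1}\le\sigma\le N$, and has Lipschitz constant at most $N$. Suppose this holds on $B_R=B(x_0,R)$ with $R\le1$. For a nonzero solution $v$ in $B_R$, set
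\[
H(r)=r^{1-n}\int_{\partial B_r}\sigma v^2\,ds,\qquad
\mathcal N(r)=\frac{r^{2-n}}{H(r)}\int_{B_r}\sigma|\nabla v|^2\,dx.
\]
The theorem of Garofalo and Lin \cite{GL} gives $H>0$ and a constant $C=C(n,N)$ such that
\begin{equation}\label{eq:frequency}
e^{Cr}\mathcal N(r)\ \text{is nondecreasing},\qquad
\bigl|(\log H)'(r)-2\mathcal N(r)/r\bigr|\le C.
\end{equation}
In particular, unique continuation holds from open sets and from vanishing Cauchy data. Caccioppoli's inequality and the interior gradient estimate give
\begin{equation}\label{eq:comparison}
\|\nabla v\|_{L^2(B_r)}^2\le Cr^{n-2}H(2r),\qquad
r^{n-2}H(r/2)\le C\|\nabla v\|_{L^2(B_r)}^2\quad\text{if }v(x_0)=0.
\end{equation}

\begin{lemma}\label{lem:uc}
The following statements hold.
\begin{enumerate}
\item For $r_1<r_2<r_3<R$, we have $H(r_2)\le CH(r_1)^\theta H(r_3)^{1-\theta}$, where $\theta$ is independent of $v$ and tends to $1$ as $r_2\downarrow r_1$.
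\item Let $R=\delta/10$ and $\varepsilon=\delta^2$, with $\delta$ small. If $\|\nabla v\|_{L^2(B_\varepsilon)}\ge\delta^l\|\nabla v\|_{L^2(B_R)}$, then
$\|\nabla v\|_{L^2(B_{2\varepsilon})}\le C(n,N,l)\|\nabla v\|_{L^2(B_\varepsilon)}$.
\item Let $u=(u_1,\dots,u_M)$ be the solutions with traces $f_i$ for a scalar Lipschitz conductivity on $\overline\Omega$. For each compact $Z\subset\Omega$ there is $N'$ such that $\|\nabla(c\cdot u)\|_{L^2(B(x,r))}\ge r^{N'}|c|$ for $x\in Z$, $r\le1/N'$ and $c\in\R^M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), integrate \eqref{eq:frequency} over $[r_1,r_2]$ and $[r_2,r_3]$ and eliminate $\mathcal N(r_2)$. This gives $\theta^{-1}=1+C\log(r_2/r_1)/\log(r_3/r_2)$.

For (2), we may assume $v(x_0)=0$ and $v\neq0$. The hypothesis and \eqref{eq:comparison} imply $H(R/2)\le C\delta^{-2l}H(4\varepsilon)$. Since $\log(R/8\varepsilon)$ is comparable to $\log(1/\delta)$, \eqref{eq:frequency} bounds $\mathcal N(4\varepsilon)$ by $C(n,N,l)$. Hence $H(4\varepsilon)\le C(n,N,l)H(\varepsilon/2)$, and \eqref{eq:comparison} gives the claim.

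For (3), consider $v=c\cdot u-c\cdot u(x)$ with $|c|=1$ and $x\in Z$. At a fixed small radius, compactness bounds $H$ from below and $\mathcal N$ from above. We then integrate \eqref{eq:frequency} and use \eqref{eq:comparison}.
\end{proof}

\subsection{Reciprocity and symmetric forms}

Let $u_0=1,u_1,\dots,u_M$ belong to a Hilbert space of functions, and let $\lambda_0,\dots,\lambda_M$ be bounded functionals with $\lambda_j(u_i)=\delta_{ij}$. A \emph{source} is a tuple $F=(F_0,\dots,F_M)$ of bounded functionals with $F_0=0$. Its \emph{defect} is the skew matrix with entries $F_i(u_j)-F_j(u_i)$, $0\le i,j\le M$. For $u_i=f_i$ and $F_i=g_i$, the defect vanishes exactly when \eqref{eq:compatible} holds.

\begin{lemma}\label{lem:algebra}
Every skew matrix $\mu$ is the defect of the source $G(\mu)$ given by
\[
G_0(\mu)=0,\qquad G_i(\mu)=\mu_{i0}\lambda_0+\frac12\sum_{j=1}^M\mu_{ij}\lambda_j,\quad 1\le i\le M.
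\]
If $F$ has zero defect, then the symmetric form
\begin{equation}\label{eq:beta}
\beta(u,v)=\sum_{j=0}^M\bigl(\lambda_j(u)F_j(v)+F_j(u)\lambda_j(v)\bigr)-\sum_{j,k=0}^MF_j(u_k)\lambda_j(u)\lambda_k(v)
\end{equation}
satisfies $\beta(u_i,\cdot)=F_i$ for $0\le i\le M$. In particular, $\beta(1,\cdot)=0$.
\end{lemma}

\begin{proof}
Both assertions follow by substituting $\lambda_j(u_i)=\delta_{ij}$.
\end{proof}

\subsection{Approximation by scalar conductivities}

\begin{lemma}\label{lem:scalar}
Let $\gamma$ be a positive Lipschitz function on $\overline\Omega$. Let $A$ be a conductivity equal to $\gamma$ on a closed set $Z\supset\Omega^\tau$. There are positive Lipschitz functions $\sigma_k$, equal to $\gamma$ on $Z$ and smooth on $\overline\Omega$ if $\gamma$ is, whose solutions with traces $f_i$ converge to those of $A$ in $H^1(\Omega^{\tau/2})$. In particular, $\Lambda_{\sigma_k}f_i\to\Lambda_Af_i$ in $H^{-1/2}(\partial\Omega)$.
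\end{lemma}

\begin{proof}
Marino and Spagnolo \cite{MS} proved that every conductivity is the $G$-limit of scalar conductivities $b_k$ with common positive upper and lower bounds. This convergence is local, so we may take $b_k=\gamma$ on $Z$. It implies weak $H^1$ convergence of solutions with fixed traces.

For fixed $k$, the function $b_k$ is the almost everywhere limit of functions $(1-\chi)\gamma+\chi b$, where $b$ is a mollification of $b_k$, $\chi\in C_c^\infty(\Omega\setminus Z)$ and $0\le\chi\le1$. These functions have common positive bounds, so their solutions converge strongly. A diagonal sequence gives $\sigma_k$ whose solutions converge in $L^2(\Omega)$ to those of $A$. The differences solve the $\gamma$-equation in $\Omega^\tau$ and vanish on $\partial\Omega$. Caccioppoli's inequality completes the proof.
\end{proof}

We shall also use the Cauchy--Schwarz inequality for a nonnegative symmetric operator $T:H^{1/2}\to H^{-1/2}$, in the form
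\begin{equation}\label{eq:positive}
\|Tf\|_{H^{-1/2}}^2\le\|T\|\,\langle Tf,f\rangle.
\end{equation}

\section{Exact correction in a boundary layer}\label{sec:correction}

In this section we turn an accurate approximate solution of the inverse problem into an exact one. We work first in one small ball, then in one shell, and finally in a sequence of shells.

\subsection{Correction in a small ball}

\begin{lemma}\label{lem:local}
For positive integers $N,l$ there is $\delta_*=\delta_*(n,N,l)>0$ with the following property. Let $\delta\le\delta_*$ and $0<t\le\delta^4$. Let $D$ be a bounded Lipschitz domain containing $B'=B(x_0,\delta/10)$, and set $B=B(x_0,\delta^2)$. Suppose that the conductivity $\sigma$ on $D$ is $N$-regular on $B'$, and that $\beta$ is a symmetric bilinear form on $H^1(B)$ with
\[
|\beta(u,v)|\le t\|\nabla u\|_{L^2(B)}\|\nabla v\|_{L^2(B)}.
\]
Then there is a scalar $h\in C_c^\infty(B)$ such that $\|h\|_{C^m}\le\delta^{-1-2m}\sqrt t$ for $0\le m\le l$ and
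\begin{equation}\label{eq:local}
\bigl|\langle(\Lambda_{\sigma+h}-\Lambda_\sigma)u,v\rangle-\beta(u,v)\bigr|
\le\delta^l\|\nabla u\|_{L^2(B')}\|\nabla v\|_{L^2(B')}
\end{equation}
for all $\sigma$-solutions $u,v$ in $D$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{Correction in a shell}

Fix a bounded smooth domain $D$ with connected boundary. Write $d(x)=\dist(x,\partial D)$ and
\[
S(a,b)=\{x\in D:a<d(x)<b\},\qquad S_\delta=S(0,\delta).
\]
In this section, $f_i$, $g_i$ and $\Lambda_\sigma$ refer to $\partial D$. We prescribe the Cauchy data through functions $U=(U_1,\dots,U_M)$ on a collar. The triple $(\sigma,U,\delta)$ is \emph{$N$-admissible} if the following conditions hold.
\begin{enumerate}
\item[(a)] The conductivity $\sigma$ is defined on $D$ and is $N$-regular on $S_\delta$.
\item[(b)] We have $\|U_i\|_{H^1(S_\delta)}\le N$ and $\rho_i:=\diver(\sigma\nabla U_i)\in L^2(S_\delta)$. The data $f_i=U_i|_{\partial D}$ and $g_i=\sigma\partial_\nu U_i|_{\partial D}$ are compatible.
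\item[(c)] We have $\|\nabla(c\cdot U)\|_{L^2(B)}\ge r^N|c|$ for all $c\in\R^M$ and all balls $B\subset S_\delta$ of radius $r\le1/N$.
\end{enumerate}
Let $u_i$ be the $\sigma$-solution in $D$ with trace $f_i$, and define
\[
E(\sigma,\delta)=\max_i\|\nabla(u_i-U_i)\|_{L^2(S_\delta)},\qquad
\varrho(s)=\max_i\|\rho_i\|_{L^2(S_s)}.
\]

\begin{lemma}\label{lem:step}
There are $p$ and $K_*$, depending only on $D,M,N$, with the following property. For every integer $K\ge K_*$ there is $\bar\delta(K)>0$, depending only on $D,M,N,K$, such that if $(\sigma,U,\delta)$ is $N$-admissible, $\delta\le\bar\delta(K)$ and $E(\sigma,\delta)\le\delta^K$, then some $h\in C_c^\infty(S(\delta/2,\delta))$ satisfies
\begin{align}
\|h\|_{C^m}&\le\delta^{K/2-p-2m},\qquad 0\le m\le K,\label{eq:step-h}\\
E(\sigma+h,\delta/2)&\le\delta^{K+2}+\delta^{-p}\varrho(\delta).\label{eq:step-E}
\end{align}
\end{lemma}

\begin{proof}
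Throughout the proof, $C$ depends only on $D,M,N$ and not on $K$. Since $\delta$ is small, constant factors can be absorbed into $\delta^{-C}$. Set
\[
S'=S(0.7\delta,0.8\delta),\qquad S''=S(\delta/2,\delta),\qquad \varrho=\varrho(\delta).
\]
There are four steps.

(1) \emph{The error as an interior source.} Let $w_i=u_i-U_i$. Choose a smooth cutoff $\chi$, equal to $1$ for $d\le0.7\delta$ and to $0$ for $d\ge0.8\delta$, with $0\le\chi\le1$ and $|\nabla\chi|\le C/\delta$. Put $u_0=1$, $F_0=0$ and
\[
F_i(v)=\int_{S'}\sigma\nabla\chi\cdot(w_i\nabla v-v\nabla w_i)\,dx.
\]
Since $w_i$ vanishes on $\partial D$, Poincar\'e's inequality gives $|F_i(v)|\le\delta^{K-C}\|v\|_{H^1(S')}$. The product rule and Green's formula give
\begin{equation}\label{eq:green}
a_\sigma(\chi w_i,v)=F_i(v)+\langle\Lambda_\sigma f_i-g_i,v\rangle+\int\chi\rho_iv\,dx,\qquad v\in H^1(D).
\end{equation}
The left side vanishes for $v=u_j$, because $\chi w_i\in H_0^1(D)$. By compatibility, the defect $\mu$ of $F$ therefore satisfies $|\mu|\le C\varrho$.

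(2) \emph{Decomposition into symmetric forms.} Set $\varepsilon=\delta^2$. Choose a maximal $\varepsilon/4$-separated set of points $x_\alpha\in\overline{S'}$, and let $B_\alpha=B(x_\alpha,\varepsilon)$. There are at most $\delta^{-C}$ such balls. Take smooth functions $\varphi_\alpha$, supported in $B(x_\alpha,\varepsilon/2)$, with sum $1$ on $S'$ and $\|\varphi_\alpha\|_{C^1}\le C/\varepsilon$. Then $F=\sum_\alpha F(\varphi_\alpha\,\cdot)$.

Let $B\subset S''$ be any ball of radius $\varepsilon/2$. If $K\ge2N+1$ and $\delta$ is small, condition (c) implies $\|\nabla(c\cdot u)\|_{L^2(B)}\ge\frac12(\varepsilon/2)^N|c|$. Inverting the Gram matrix of the gradients gives functionals $\lambda_1,\dots,\lambda_M$ on $H^1(B)$ that vanish on constants and are dual to $u_1,\dots,u_M$. Let $\lambda_0(v)$ be the mean of $v-\sum_{j\ge1}\lambda_j(v)u_j$ over $B$. All these functionals have norm at most $\delta^{-C}$, and Lemma~\ref{lem:algebra} applies with them.

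Call $\alpha$ and $\alpha'$ adjacent if $|x_\alpha-x_{\alpha'}|<\varepsilon$. Then $B_\alpha\cap B_{\alpha'}$ contains a ball of radius $\varepsilon/2$. The resulting graph is connected, since $S'$ is connected. Choose a rooted spanning tree and process its vertices from the leaves to the root. If the current source at a vertex has defect $\mu'$, construct $G(\mu')$ in the overlap with the parent ball, subtract it at the vertex, and add it at the parent. The root finally has defect $\mu$, and we subtract $G(\mu)$ there. Every defect that occurs is a sum of defects of the sources $F(\varphi_\alpha\,\cdot)$, and so has size at most $\delta^{K-C}$. We obtain
\[
F=\sum_\alpha F^\alpha+G(\mu),
\]
where $F^\alpha$ acts on $H^1(B_\alpha)$, has zero defect, and has norm at most $\delta^{K-C}$.

Let $\beta_\alpha$ be the form \eqref{eq:beta} for $F^\alpha$. It vanishes on constants. By Poincar\'e's inequality, it satisfies the bound of Lemma~\ref{lem:local} with a common $t=\delta^{K-C}$. Moreover,
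\begin{equation}\label{eq:decomposition}
\Bigl|F_i(v)-\sum_\alpha\beta_\alpha(u_i,v)\Bigr|\le\delta^{-C}\varrho\,\|v\|_{H^1(S'')}.
\end{equation}

(3) \emph{Construction of $h$.} Number the balls and set $\sigma_0=\sigma$. Apply Lemma~\ref{lem:local} to $\sigma_{\alpha-1}$ and $\beta_\alpha$, with $2N$ in place of $N$ and $l=2K$. Call the resulting function $h_\alpha$, and set $\sigma_\alpha=\sigma_{\alpha-1}+h_\alpha$. The balls $B(x_\alpha,\delta/10)$ lie in $S''$, and
\[
\sum_\alpha\|h_\alpha\|_{C^m}\le\delta^{K/2-C-2m},\qquad m\le K.
\]
For $K_*$ large, we have $t\le\delta^4$ and every $\sigma_\alpha$ is $2N$-regular on $S_\delta$. Hence each application is justified. The sum $h=\sum h_\alpha$ satisfies \eqref{eq:step-h}. Write $\sigma'=\sigma+h$.

Let $v'$ be a $\sigma'$-solution. Let $v^\alpha$ and $u_i^\alpha$ be the $\sigma_\alpha$-solutions with the traces of $v'$ and $u_i$. All the conductivities agree outside $S''$, so the energy estimate gives
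\[
\|\nabla(v^\alpha-v')\|_{L^2(S'')}\le\delta^{K/2-C}\|\nabla v'\|_{L^2(S'')},\qquad
\|\nabla(u_i^\alpha-u_i)\|_{L^2(S'')}\le\delta^{K/2-C}.
\]
We also have
\[
\int h\nabla u_i\cdot\nabla v'\,dx=\langle(\Lambda_{\sigma'}-\Lambda_\sigma)f_i,v'\rangle
=\sum_\alpha\langle(\Lambda_{\sigma_\alpha}-\Lambda_{\sigma_{\alpha-1}})u_i^{\alpha-1},v^{\alpha-1}\rangle.
\]
Apply \eqref{eq:local} to each term and replace $\beta_\alpha(u_i^{\alpha-1},v^{\alpha-1})$ by $\beta_\alpha(u_i,v')$. This yields
\begin{equation}\label{eq:imitation}
\Bigl|\int h\nabla u_i\cdot\nabla v'\,dx-\sum_\alpha\beta_\alpha(u_i,v')\Bigr|
\le\delta^{3K/2-C}\|\nabla v'\|_{L^2(S'')}.
\end{equation}

(4) \emph{The new error.} Let $u_i'$ be the $\sigma'$-solution with trace $f_i$, and set $y_i=u_i'-u_i+\chi w_i\in H_0^1(D)$. On $S_{\delta/2}$ we have $y_i=u_i'-U_i$. By \eqref{eq:green},
\[
a_{\sigma'}(y_i,v)=\Phi_i(v)+\int\chi\rho_iv\,dx\quad\text{for }v\in H_0^1(D),
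\]
where
\[
\Phi_i(v)=F_i(v)-\int h\nabla(u_i-\chi w_i)\cdot\nabla v\,dx.
\]
The functional $\Phi_i$ depends only on $v|_{S''}$. Equations \eqref{eq:decomposition} and \eqref{eq:imitation} show that every $\sigma'$-solution satisfies
\[
|\Phi_i(v')|\le\zeta\|v'\|_{H^1(S'')},\qquad \zeta=\delta^{-C}(\delta^{3K/2}+\varrho).
\]
By the Hahn--Banach theorem, there is a functional $\Psi_i$ on $H^1(S'')$, of norm at most $\zeta$, that agrees with $\Phi_i$ on these solutions.

Let $z_i\in H_0^1(D)$ solve $a_{\sigma'}(z_i,v)=\Phi_i(v)-\Psi_i(v)$ for $v\in H_0^1(D)$. Both sides vanish when $v$ is a $\sigma'$-solution, so the identity holds on all of $H^1(D)$. Thus $z_i$ solves the homogeneous equation in $S_{\delta/2}$ and has zero Cauchy data on $\partial D$. By unique continuation, $z_i=0$ in $S_{\delta/2}$.

The function $y_i-z_i$ has source $\Psi_i+\chi\rho_i$. The energy estimate and Poincar\'e's inequality in $S_\delta$ give $\|\nabla(y_i-z_i)\|_{L^2(S_\delta)}\le C(\zeta+\varrho)$. This proves \eqref{eq:step-E} when $p$ and $K_*$ are large enough.
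\end{proof}

\subsection{The iteration}

We decrease $\bar\delta(K)$, if necessary, so that $\bar\delta(K)\le2^{-K-2}$.

\begin{proposition}\label{prop:correction}
Let $(\sigma,U,\delta)$ be $N$-admissible, with $K\ge K_*$ and $\delta\le\bar\delta(K)$. Suppose that
\begin{equation}\label{eq:hypothesis}
E(\sigma,\delta)\le\delta^K,\qquad \varrho(s)\le s^{K+p+2}\ \text{ for }s\le\delta,\qquad \varrho(s)=O(s^l)\ \text{ for every }l.
\end{equation}
Then there is $h\in C^\infty(\R^n)$, supported in $\overline{S_\delta}$, such that $\sigma+h$ is a conductivity and
\[
\Lambda_{\sigma+h}f_i=g_i,\qquad i=1,\dots,M.
\]
Moreover, $\|h\|_{C^m}\le\delta^{K/2-p-2m}$ whenever the exponent is positive.
\end{proposition}

\begin{proof}
Set $\delta_j=2^{-j}\delta$. Choose integers $K_j\to\infty$ with $K_0=K$ and $K_j\le K_{j+1}\le K_j+1$. By \eqref{eq:hypothesis}, they can increase so slowly that
\[
\delta_j\le\bar\delta(K_j),\qquad \varrho(\delta_j)\le\delta_j^{K_j+p+2}\qquad\text{for all }j.
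\]
Start from $\sigma_0=\sigma$. If $(\sigma_j,U,\delta_j)$ is $N$-admissible and $E(\sigma_j,\delta_j)\le\delta_j^{K_j}$, let $h_j$ be given by Lemma~\ref{lem:step} and set $\sigma_{j+1}=\sigma_j+h_j$. The new conductivity equals $\sigma$ on $S_{\delta_{j+1}}$, so the next triple is $N$-admissible. Furthermore,
\[
E(\sigma_{j+1},\delta_{j+1})\le2\delta_j^{K_j+2}\le\delta_{j+1}^{K_j+1}\le\delta_{j+1}^{K_{j+1}}.
\]
The induction therefore continues. The $h_j$ have disjoint supports, and \eqref{eq:step-h} shows that $h=\sum h_j$ converges in every $C^m(\R^n)$ and has the stated bounds. By step (3) above, $\sigma+h\ge1/(2N)$ on $S_\delta$.

Let $v\in C^\infty(\overline D)$. Let $\chi_j$ equal $1$ near $\partial D$ and vanish outside $S_{\delta_j}$, with $0\le\chi_j\le1$ and $|\nabla\chi_j|\le C/\delta_j$. Green's formula with test function $\chi_jv$ gives
\[
|\langle\Lambda_{\sigma_j}f_i-g_i,v\rangle|\le C\|v\|_{C^1}\bigl(\delta_j^{-1}E(\sigma_j,\delta_j)+\varrho(\delta_j)\bigr)\to0.
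\]
Since $\sigma_j\to\sigma+h$ uniformly, we conclude that $\Lambda_{\sigma+h}f_i=g_i$.
\end{proof}

\section{Stability analysis and the solution set}\label{sec:stability}

We return to $\Omega$. Throughout this section, $\st$ is a positive Lipschitz function on $\overline\Omega$ and $g_i=\Lambda_{\st}f_i$.

\subsection{Distance to the solution set}

\begin{theorem}\label{thm:stability}
For every $\tau>0$, integer $m\ge0$ and $0<\kappa<1/2$, there is $\eta_0>0$ with the following property. If a conductivity $\sigma$ equals $\st$ on $\Omega^\tau$ and $\eta(\sigma)\le\eta_0$, then there is a scalar $h\in C_c^\infty(\Omega^\tau)$ such that $\sigma+h$ is a conductivity and
\[
\Lambda_{\sigma+h}f_i=g_i\quad(i=1,\dots,M),\qquad \|h\|_{C^m}\le\eta(\sigma)^\kappa.
\]
The number $\eta_0$ depends only on $\Omega,\st,f_1,\dots,f_M,\tau,m$ and $\kappa$.
\end{theorem}

\begin{proof}
We may assume $0<\eta=\eta(\sigma)<1$. Let $U_i$ and $v_i$ be the solutions in $\Omega$ with trace $f_i$ for $\st$ and $\sigma$, respectively, and set $w_i=v_i-U_i$. Comparing the energy of $v_i$ with that of an extension of $f_i$ supported in $\Omega^\tau$ gives $\|\nabla w_i\|_{L^2(\Omega^\tau)}\le C$. Here and below, the constants do not depend on $\sigma$.

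We first estimate $w_i$ near the boundary. Extend $\st$ to a positive Lipschitz function on a large ball $\widetilde\Omega$, and extend $w_i$ by zero. In the union of $\Omega^\tau$ and $\widetilde\Omega\setminus\Omega$, the distribution $\diver(\st\nabla w_i)$ is carried by $\partial\Omega$ and is given, up to sign, by $\Lambda_\sigma f_i-g_i$. Subtract the solution in $H_0^1(\widetilde\Omega)$ with this source, which has norm at most $C\eta$. The difference solves the homogeneous equation across $\partial\Omega$, and its $H^1$ norm outside $\Omega$ is at most $C\eta$.

Every boundary point has an exterior tangent ball of a fixed small radius $r<\tau/2$. Apply Lemma~\ref{lem:uc}(1) about its center with radii $r$, $r+4s$ and $2r$, and then use Caccioppoli's inequality. Finitely many concentric balls of radius $r+3s$ cover $\Omega^{2s}$. Hence
\begin{equation}\label{eq:cauchy}
\|w_i\|_{H^1(\Omega^{2s})}\le C_s\eta^{\theta(s)},\qquad \theta(s)\to1\ \text{ as }s\to0.
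\end{equation}
Fix $\theta\in(2\kappa,1)$ and then a small $s$ with $\theta(s)>\theta$.

Choose a smooth domain $D$ with connected boundary such that $\Omega\setminus\Omega^s\subset D\Subset\Omega$. The Cauchy data of $U$ on $\partial D$ are compatible. By Lemma~\ref{lem:uc}(3), $(\sigma,U,\delta)$ is $N$-admissible for a fixed $N$ and all small $\delta$, with $\varrho=0$. Let $u_i$ be the $\sigma$-solution in $D$ with trace $U_i$. Then $v_i-u_i$ is the $\sigma$-solution with trace $w_i$. Its energy is at most that of a cutoff of $w_i$ supported in $\Omega^{2s}$. Thus \eqref{eq:cauchy} implies
\[
E(\sigma,\delta)\le C\eta^{\theta(s)}\le\eta^\theta
\]
when $\eta$ and $\delta$ are small.

Choose $K\ge K_*$ so large that $\theta\bigl(\frac12-\frac{p+2m}K\bigr)\ge\kappa$, and set $\delta=\eta^{\theta/K}$. For small $\eta$, Proposition~\ref{prop:correction} gives $h$ with $\|h\|_{C^m}\le\eta^\kappa$ such that the corrected solutions in $D$ have the Cauchy data of $U_i$. Extended by $U_i$ outside $D$, they are $(\sigma+h)$-solutions in $\Omega$ with Cauchy data $(f_i,g_i)$.
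\end{proof}

To compare with \cite{Li}, fix $0<c_1<c_2$ and a boundary value $\sigma_b$ with $c_1<\sigma_b<c_2$. Let
\[
\A=\{\sigma\in C^{0,1}(\overline\Omega):c_1\le\sigma\le c_2,\ \sigma|_{\partial\Omega}=\sigma_b\},
\]
and suppose that $\st\in\A$. Define
\[
\M=\{\sigma\in\A:\eta(\sigma)=0\},\qquad \A_\tau=\{\sigma\in\A:\sigma=\st\text{ on }\Omega^\tau\}.
\]

\begin{corollary}\label{cor:distance}
For every $\tau>0$ and $0<\kappa<1/2$, there is $C$ such that
\begin{equation}\label{eq:distance}
\dist_{C(\overline\Omega)}(\sigma,\M)\le C\eta(\sigma)^\kappa\qquad\text{for all }\sigma\in\A_\tau.
\end{equation}
\end{corollary}

\begin{proof}
After decreasing $\tau$, the values of $\st$ on $\Omega^\tau$ lie in a compact subset of $(c_1,c_2)$. For small $\eta(\sigma)$, the function $\sigma+h$ of Theorem~\ref{thm:stability} then belongs to $\M$. In the remaining case, the distance is at most $c_2-c_1$.
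\end{proof}

Thus \cite[Assumption~4.3]{Li} holds on $\A_\tau$ with $\omega(t)=Ct^{\kappa/2}$. In the planar setting of that paper, \cite[Theorem~4.2]{Li} states that $\eta(\sigma)^2\le C(\mathcal L+\epsilon^2)$, where $\mathcal L$ is the continuous stream function loss and $\epsilon$ is the $L^2$ noise level. Every trial conductivity in $\A_\tau$ therefore lies within $C(\mathcal L+\epsilon^2)^{\kappa/2}$ of $\M$, whatever the size and weights of the network.

\subsection{Sharpness of the estimate}

\begin{proposition}\label{prop:sharp}
Let $\st=1$.
\begin{enumerate}
\item If $M=2$, $f_1=x_1$, $f_2=x_2$ and $\Omega\setminus\Omega^\tau$ has interior points, then \eqref{eq:distance} fails for every $\kappa>1/2$.
\item If $\Omega$ is a planar disc and $f_1=x_1$, there are $\sigma_k\in\A$ with $\eta(\sigma_k)\to0$ whose uniform distances to $\M$ do not tend to zero.
\end{enumerate}
\end{proposition}

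\begin{proof}
(1) Choose a smooth $\varphi$, compactly supported in the interior of $\Omega\setminus\Omega^\tau$, with $\|\nabla\partial_1\varphi\|_{L^2}\ne\|\nabla\partial_2\varphi\|_{L^2}$. Set $\sigma_a=1+a\Delta\varphi$ for small $a>0$. Since $\int\Delta\varphi\,\partial_iv=0$ for harmonic $v$, the linearized currents vanish and $\eta(\sigma_a)=O(a^2)$.

Let $\Gamma$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$. The quantity
\[
\Xi(\sigma)=\langle\Lambda_\sigma x_1,x_1\rangle-\langle\Lambda_\sigma x_2,x_2\rangle
\]
vanishes on $\M$ and has the expansion
\[
\Xi(1+b)=\|\Gamma(be_2)\|_{L^2}^2-\|\Gamma(be_1)\|_{L^2}^2+O(\|b\|_\infty^3).
\]
We have $\Gamma(\Delta\varphi\,e_i)=\nabla\partial_i\varphi$. Hence there is $c>0$ such that $\Xi(\sigma)\neq0$ whenever $\|\sigma-\sigma_a\|_\infty\le ca$ and $a$ is small. Thus $\dist_{C(\overline\Omega)}(\sigma_a,\M)\ge ca$.

(2) Translate the disc so that it touches the real axis at the origin from above. Let $h\ge0$ be a nonzero smooth function with $1+h\le c_2$, supported in a disc $B$ whose closure lies in the open upper half plane. For large $k$, we have $\sigma_k=1+h(k\,\cdot)\in\A$. Since the supports shrink to a point, $\eta(\sigma_k)\to0$.

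Suppose that $\sigma_k'\in\M$ and $\|\sigma_k'-\sigma_k\|_\infty\to0$. Let $u_k$ be the $\sigma_k'$-solution with trace $x_1$, and let $\psi_k$ be its stream function, defined by $(\partial_2\psi_k,-\partial_1\psi_k)=\sigma_k'\nabla u_k$. Since the current equals $g_1$, we may normalize $\psi_k=x_2$ on $\partial\Omega$. Extend $W_k=u_k+i\psi_k$ by the identity outside $\Omega$. It is quasiregular and equals the identity near infinity, so it is quasiconformal, with distortion bounded in terms of $c_1,c_2$.

The maps $kW_k(z/k)$ fix the lower half plane and hence form a normal family. A subsequential limit $W=u+i\psi$ solves the stream system for $1+h$. It is holomorphic outside $\overline B$ and therefore equals the identity there. Consequently $u-x_1\in H_0^1(B)$, and
\[
|B|=\int_B\det DW=\int_B(1+h)|\nabla u|^2=|B|+\int_B|\nabla(u-x_1)|^2+\int_Bh|\nabla u|^2.
\]
This forces $u=x_1$ and then $h=0$, a contradiction.
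\end{proof}

\subsection{Prescribing the interior conductivity}

\begin{theorem}\label{thm:interior}
Let $B\subset\Omega$ be a smoothly embedded closed ball and let $\gamma$ be any positive Lipschitz function on $\overline\Omega$. There is a positive Lipschitz function $\sigma$ on $\overline\Omega$ such that
\[
\sigma=\gamma\ \text{ on }B,\qquad \sigma=\st\ \text{ near }\partial\Omega,\qquad
\Lambda_\sigma f_i=\Lambda_{\st}f_i\quad(i=1,\dots,M).
\]
If $\gamma$ and $\st$ are smooth, then $\sigma$ can be chosen smooth.
\end{theorem}

\begin{proof}
Extend the embedding to a slightly larger closed ball with image $B'\subset\Omega$, and choose $\tau<\dist(B',\partial\Omega)$. Radial maps in these coordinates give diffeomorphisms $\Theta_k$ of $\Omega$, equal to the identity outside $B'$, such that the balls $B_k=\Theta_k^{-1}(B)$ shrink to a point. Define $A_k=\gamma$ on $B$ and
\[
A_k=\Bigl(\frac{\st\,D\Theta_k\,D\Theta_k^T}{|\det D\Theta_k|}\Bigr)\circ\Theta_k^{-1}\qquad\text{on }\Omega\setminus B.
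\]
The pullback of $A_k$ under $\Theta_k$ has the same Dirichlet-to-Neumann map and equals $\st$ outside $B_k$.

Let $\Lambda_k^-$ and $\Lambda_k^+$ be the maps for $\st$ with $B_k$ insulating and perfectly conducting, respectively. They are uniformly bounded, and both $\Lambda_{A_k}$ and $\Lambda_{\st}$ lie between them as quadratic forms. A point has zero capacity, so $\langle(\Lambda_k^+-\Lambda_k^-)f_i,f_i\rangle\to0$. Applying \eqref{eq:positive} to $\Lambda_{A_k}-\Lambda_k^-$ and $\Lambda_{\st}-\Lambda_k^-$ gives $\eta(A_k)\to0$.

Lemma~\ref{lem:scalar}, with $Z=B\cup\overline{\Omega^\tau}$, now gives scalar conductivities of the required regularity that equal $\gamma$ on $B$, equal $\st$ on $\Omega^\tau$, and have arbitrarily small current error. Their bounds may deteriorate, but $\eta_0$ in Theorem~\ref{thm:stability} does not depend on these bounds. That theorem supplies the exact correction inside $\Omega^\tau$.
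\end{proof}

In a simply connected planar domain, every compact set lies in such a ball $B$. The conductivity in Theorem~\ref{thm:interior} need not respect bounds $c_1,c_2$ fixed in advance.

\section{Existence for prescribed measurements}\label{sec:existence}

We now assume that $\partial\Omega$ and the data are smooth, and we no longer assume that a true conductivity exists. The data $(f,g)$ have \emph{finite type} if, for every nonzero $c\in\R^M$, there is no boundary point where both the tangential gradient of $c\cdot f$ and the function $c\cdot g$ vanish to infinite order. This is automatic, for every $g$, when the boundary and the voltages are real analytic. We call the data \emph{realizable} if $g_i=\Lambda_\sigma f_i$ for all $i$ and some positive scalar $\sigma\in C^\infty(\overline\Omega)$.

For a symmetric kernel $J$ on $\partial\Omega\times\partial\Omega$, write
\[
(\J f)(x)=\int_{\partial\Omega}J(x,y)\bigl(f(x)-f(y)\bigr)\,ds(y).
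\]
The data $(f,\J f)$ are always compatible.

\begin{lemma}\label{lem:tubes}
Let $n\ge3$ and let $J$ be smooth, symmetric and positive. For smooth $f_1,\dots,f_M$, there are conductivities $A_k$ with $\Lambda_{A_k}f_i\to\J f_i$ in $H^{-1/2}(\partial\Omega)$ for all $i$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tubes}.
\end{proof}

\begin{theorem}\label{thm:existence}
For smooth compatible data $(f,g)$ of finite type, the following are equivalent.
\begin{enumerate}
\item[(i)] The data are realizable.
\item[(ii)] All compatible data in a $C^\infty$ neighborhood of $(f,g)$ are realizable.
\item[(iii)] For all compatible data in a $C^\infty$ neighborhood of $(f,g)$, the infimum of the current error over all conductivities is zero.
\end{enumerate}
If $n\ge3$, they are also equivalent to the following condition.
\begin{enumerate}
\item[(iv)] There is a smooth, symmetric, strictly positive kernel $J$ with $g_i=\J f_i$ for all $i$.
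\end{enumerate}
When these conditions hold, the realizing conductivity can be chosen to agree to infinite order on $\partial\Omega$ with any prescribed positive smooth function.
\end{theorem}

\begin{proof}
We use Section~\ref{sec:correction} with $D=\Omega$. Clearly (ii) implies (iii).

(1) \emph{Formal solutions.} Fix a positive $\gamma\in C^\infty(\overline\Omega)$. The equation $\diver(\gamma\nabla U_i)=0$ and the Cauchy data $(f_i,g_i)$ determine a formal Taylor series in the normal variable. By Borel's lemma, there is $U_i\in C^\infty(\overline\Omega)$ with these data such that $\rho_i=\diver(\gamma\nabla U_i)$ vanishes to infinite order on $\partial\Omega$.

Finite type and compactness give $N_1$ and $c_0>0$ such that, for $|c|=1$ and $x$ near $\partial\Omega$, some derivative of $\nabla(c\cdot U)$ of order at most $N_1$ has modulus at least $c_0$ at $x$. Taylor's formula yields $\|\nabla(c\cdot U)\|_{L^2(B(x,r))}\ge c_0'r^{N_1+n/2}$ for small balls in the collar. Thus $(\gamma,U,\delta)$ is $N$-admissible for some $N$ and all small $\delta$. One such $N$ works for all functions with compatible Cauchy data in a $C^{N_1+2}$ neighborhood of $U$.

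(2) \emph{(i) implies (ii).} Let $\gamma$ realize $(f,g)$ and let $U$ consist of the exact solutions. Fix $N$ as in (1), $K=K_*$ and a small $\delta\le\bar\delta(K)$. For nearby compatible data $(f',g')$, construct $U'$ as in (1). Each Taylor coefficient of $U'-U$ depends continuously on the data. In Borel's construction, the terms of order greater than $l$ can be made arbitrarily small in $C^l$. Hence, for any fixed $l$, we can make $\|U'-U\|_{C^l}$ as small as we wish by shrinking the neighborhood.

Take $l\ge K+p+N_1+5$. Taylor's formula gives the conditions on $\varrho$ in \eqref{eq:hypothesis}. The $\gamma$-solutions with traces $f_i'$ are close to $U_i$ in $H^1$, so $E(\gamma,\delta)\le\delta^K$ holds for $U'$. Proposition~\ref{prop:correction} realizes $(f',g')$.

(3) \emph{(iii) implies (i).} Take any $\gamma$ and construct $U$ as in (1). Set $K=K_*$. For small $\delta$, let $\Omega'=\{d>2\delta\}$ and let $(f^\delta,g^\delta)$ be the Cauchy data of $U$ on $\partial\Omega'$. Identify $\Omega'$ with $\Omega$ by diffeomorphisms tending smoothly to the identity, with currents transformed as densities. Then $(f^\delta,g^\delta)\to(f,g)$ in $C^\infty$.

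By Green's formula in $S_{2\delta}$, the defect of these data is $O(\delta^l)$ for every $l$. Lemma~\ref{lem:algebra}, with dual functionals given by combinations of $1,f_1^\delta,\dots,f_M^\delta$, makes them compatible through a smooth change of $g^\delta$ of the same order. By (iii), there is a conductivity $A$ on $\Omega'$ with
\[
\|\Lambda_Af_i^\delta-g_i^\delta\|_{H^{-1/2}(\partial\Omega')}\le\delta^{K+1}.
\]
Extend $A$ by $\gamma$ to $\Omega$. Let $\widetilde u_i$ equal $U_i$ in $S_{2\delta}$ and the $A$-solution with trace $f_i^\delta$ in $\Omega'$. For $v\in H_0^1(\Omega)$,
\[
|a_A(\widetilde u_i,v)|\le C\bigl(\delta^{K+1}+\varrho(2\delta)\bigr)\|\nabla v\|_{L^2(S_{2\delta})}.
\]
Here the trace on $\partial\Omega'$ is estimated from the outside after extending $v$ by zero, so $C$ is independent of $\delta$ and $A$. The energy estimate gives $E(A,\delta)\le C\delta^{K+1}<\delta^K$ for small $\delta$.

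By Lemma~\ref{lem:scalar}, there is a smooth scalar $\sigma$, equal to $\gamma$ on $S_{2\delta}$, with $E(\sigma,\delta)\le\delta^K$. The other conditions in \eqref{eq:hypothesis} hold for small $\delta$. Proposition~\ref{prop:correction} gives (i). Since $h$ vanishes to infinite order on $\partial\Omega$, it also gives the last assertion of the theorem.

(4) \emph{Correction of a kernel.} Suppose that $(f,e)$ is smooth and compatible. Apply Lemma~\ref{lem:algebra} in $L^2(\partial\Omega)$ with $u_i=f_i$, $F_i=e_i$, and dual functionals in the span of $1,f_1,\dots,f_M$. The form $\beta$ has a smooth symmetric kernel $b$ satisfying
\begin{equation}\label{eq:kernel}
-\int_{\partial\Omega}b(x,y)\bigl(f_i(x)-f_i(y)\bigr)\,ds(y)=e_i(x),\qquad \|b\|_\infty\le C\|e\|_\infty.
\end{equation}
The constant is uniform under small uniform changes of $f$.

(5) \emph{(iv) implies (iii) for $n\ge3$.} For nearby compatible data $(f',g')$, apply \eqref{eq:kernel} to $f'$ and $e=g'-\J f'$. The kernel $J-b$ is positive and produces $g'$ from $f'$. Lemma~\ref{lem:tubes} gives (iii).

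(6) \emph{(ii) implies (iv).} Let $\J_1$ correspond to the constant kernel $1$. For a small fixed $a>0$, (ii) gives a smooth $\sigma$ with $g_i=\Lambda_\sigma f_i+a\J_1f_i$. The operator $\Lambda_\sigma$ is a nonnegative selfadjoint elliptic operator of order one. Its semigroup $e^{-t\Lambda_\sigma}$ is therefore smoothing, and it preserves constants. By the maximum principle it also preserves positivity. Hence it has a smooth, symmetric, nonnegative kernel $P_t$.

The kernel $P_t/t$ produces the currents $(f_i-e^{-t\Lambda_\sigma}f_i)/t$, which tend uniformly to $\Lambda_\sigma f_i$ as $t\to0$. Correct the difference by \eqref{eq:kernel}. For small $t$, the kernel $J=a+P_t/t-b$ is strictly positive and satisfies (iv).
\end{proof}

In the plane, the stream traces $\psi_i$ are the primitives of $g_i$ along $\partial\Omega$. The next result shows that realizability depends only on the oriented closed curve $(f,\psi)$ in $\R^{2M}$.

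\begin{corollary}
Let $\Omega,\Omega'$ be bounded, smooth, simply connected planar domains, and let $\phi:\partial\Omega'\to\partial\Omega$ be an orientation preserving diffeomorphism. Smooth data of finite type with voltage and stream traces $(f,\psi)$ are realizable in $\Omega$ if and only if the data with traces $(f\circ\phi,\psi\circ\phi)$ are realizable in $\Omega'$.
\end{corollary}

\begin{proof}
Extend $\phi$ to a diffeomorphism of the closed domains. Compatibility, finite type and condition (iii) are invariant under this change of variables, since (iii) allows matrix conductivities.
\end{proof}

\begin{remark}
Condition (iv) is necessary in the plane, but it is not sufficient. On the unit circle, take $M=1$ and $f=\cos\theta+\sin2\theta$. Let $J$ be a positive even convolution kernel of mass one concentrated near the angle $\pi$. Then the stream trace of $\J f$ is close to $2\sin\theta$. The curve $(f,2\sin\theta)$ is a figure eight, so $(f,\psi)$ has winding number $-1$ about some point. This is impossible for realizable data, because $(u,\psi)$ has Jacobian $\sigma|\nabla u|^2\ge0$.
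\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

We have shown that a small error in finitely many Cauchy pairs can be removed exactly by a smooth scalar perturbation in a thin layer. This gives H\"older stability of the solution set, complete freedom on an interior ball, and a characterization of realizable data of finite type in dimensions $n\ge3$.

Several questions remain. Our constants come from compactness, and we have not determined their growth with $M$. The endpoint $\kappa=1/2$ is not settled. Theorems~\ref{thm:interior} and~\ref{thm:existence} do not estimate the contrast that the data require. Finally, an explicit planar substitute for condition (iv), which would have to account for the winding of the stream curves, is not obtained here.

\appendix

\section{Symmetric forms produced in a small ball}\label{app:local}

This appendix proves Lemma~\ref{lem:local}. Let $B_1$ be the unit ball. Let $\Gamma_0$ be the orthogonal projection onto gradient fields in $L^2(\R^n;\R^n)$. It is convolution with the distribution
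\begin{equation}\label{eq:gamma}
\frac1n\,\delta_0I+\mathrm{p.v.}\,\frac{|z|^2I-nzz^T}{|\mathbb S^{n-1}|\,|z|^{n+2}},
\end{equation}
where $\delta_0$ is the Dirac mass.

\subsection{The second variation}

Let $p_1,\dots,p_q$ be harmonic in $B_1$ with linearly independent gradients. For $h\in C_c^\infty(B_1)$, define symmetric matrices by
\begin{equation}\label{eq:LQ}
L(h)_{ab}=\int h\nabla p_a\cdot\nabla p_b\,dx,\qquad
Q(h)_{ab}=\int\Gamma_0(h\nabla p_a)\cdot h\nabla p_b\,dx.
\end{equation}

\begin{lemma}\label{lem:index}
Let $\lambda\ne0$ be a symmetric matrix orthogonal to the range of $L$. Then the quadratic form $\lambda:Q$ is negative definite on subspaces of $C_c^\infty(B_1)$ of arbitrarily large dimension.
\end{lemma}

\begin{proof}
Set $T(x,y)=\sum\lambda_{ab}\nabla p_a(x)\nabla p_b(y)^T$. This matrix function is analytic and not identically zero. It satisfies
\[
T(y,x)=T(x,y)^T,\qquad \operatorname{tr}T(x,x)=0.
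\]
Let $k$ be the least degree for which the Taylor term of $T(y+z,y)$ in $z$ is nonzero for some $y$. Choose such a point $y=x_0$ and call the term $T_k(z)$. Then, as $s\to0$,
\begin{equation}\label{eq:blowup}
s^{-k}T(x_0+sx,x_0+sy)\to T_k(x-y)\qquad\text{in }C^\infty_{\rm loc}.
\end{equation}
The rows and columns of $T_k$ are curl free and divergence free, and $T_k(-z)=T_k(z)^T$.

We claim that $T_k=\nabla^2P$ for a nonzero homogeneous harmonic polynomial $P$ of degree $k+2$. For $k=0$, this holds because $T_0$ is symmetric and trace free. For $k\ge1$, write $(T_k)_{ij}=\partial_iv_j$ with $v$ homogeneous of degree $k+1$. Since the rows are curl free, each $\partial_lv_j-\partial_jv_l$ is constant. It is homogeneous of positive degree and hence zero. Thus $v=\nabla P$. The divergence condition shows that $\Delta P$ is constant, and it vanishes for the same reason. This proves the claim and shows that $P$ is even.

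Contracting \eqref{eq:gamma} with $\nabla^2P$ and using Euler's identity gives the distribution
\[
\mathcal K(z)=-\frac{n(k+2)(k+1)}{|\mathbb S^{n-1}|}\,\frac{P(z)}{|z|^{n+2}},
\]
with a principal value when $k=0$. By \eqref{eq:blowup}, for every $h\in C_c^\infty(\R^n)$,
\begin{equation}\label{eq:limit-form}
s^{-n-k}\,\lambda:Q\bigl(h((\cdot-x_0)/s)\bigr)\to\int(\mathcal K*h)\,h\,dx.
\end{equation}

The distribution $\mathcal K$ is real, even, homogeneous and smooth away from zero. Its Fourier transform has the same properties. Since $P$ has zero spherical mean, so does $\widehat{\mathcal K}$. If $\widehat{\mathcal K}$ vanished away from zero, then $\mathcal K$ would be a polynomial of degree $k-n$. This is impossible, because $P$ is orthogonal on the sphere to all polynomials of degree less than $k+2$.

It follows that $\widehat{\mathcal K}<0$ on a nonempty symmetric open set away from zero. The right side of \eqref{eq:limit-form} is negative definite on the infinite dimensional space of real Schwartz functions with compact Fourier support in that set. It is continuous on the Schwartz space, so it is negative definite on subspaces of $C_c^\infty(\R^n)$ of any finite dimension. For small $s$, \eqref{eq:limit-form} transfers each such subspace to $B_1$.
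\end{proof}

We use the following result of Agrachev and Sachkov \cite[Lemma~20.8]{AgS}.

\begin{lemma}\label{lem:regular}
Let $\mathcal Q:Z\to\R^m$ be a homogeneous quadratic map on a finite dimensional space. Suppose that, for every nonzero $\lambda\in\R^m$, the form $\lambda\cdot\mathcal Q$ is negative definite on a subspace of dimension $m$. Then $\mathcal Q$ has a zero at which its differential is surjective.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:local}}

(1) \emph{Reduction to finitely many equations.} For $F\in L^2(B;\R^n)$, let $z\in H_0^1(D)$ solve $a_\sigma(z,v)=\int_BF\cdot\nabla v$ for all $v\in H_0^1(D)$, and set $\Gamma F=\nabla z|_B$. The operator $\Gamma$ is symmetric and has norm at most $N$. Let $h$ be small and supported in $B$. If $u$ is a $\sigma$-solution, the $(\sigma+h)$-solution with the same trace has gradient $(I+\Gamma h)^{-1}\nabla u$ in $B$. Hence, for $\sigma$-solutions $u,v$,
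\begin{equation}\label{eq:series}
\langle(\Lambda_{\sigma+h}-\Lambda_\sigma)u,v\rangle
=\int_Bh(I+\Gamma h)^{-1}\nabla u\cdot\nabla v\,dx=:\mathcal P_h(u,v).
\end{equation}
The right side defines a symmetric form on all of $H^1(B)$, bounded by $2\|h\|_\infty$ in the gradient norm.

Consider the Hilbert space of solutions in $B'$ modulo constants, with norm $\|\nabla\cdot\|_{L^2(B')}$. Restriction of the gradient to $B$ is compact. Let $X$ be spanned by its singular vectors with singular values at least $\delta^l$. Then
\[
\|\nabla v\|_{L^2(B)}\ge\delta^l\|\nabla v\|_{L^2(B')}\quad\text{on }X,
\]
and the reverse inequality holds on $X^\perp$. It suffices to find $h$, with the stated $C^m$ bounds, such that
\begin{equation}\label{eq:finite}
\mathcal P_h=\beta\quad\text{on }X\times X.
\end{equation}
Indeed, these bounds give $\|h\|_\infty\le\delta$. Splitting $u$ and $v$ along $X\oplus X^\perp$ then gives \eqref{eq:local} with $2(2\delta+t)\delta^l\le\delta^l$ as its constant.

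(2) \emph{Passage to a limit.} Suppose that \eqref{eq:finite} has no solution with these bounds along a sequence of instances with $\delta_k\to0$. Then $t_k\to0$. Rescale $B$ to $B_1$, and normalize functions so that Dirichlet integrals are preserved. Choose bases $(p_a^k)$ of $X_k$ whose gradients are orthonormal in $L^2(B_1)$. By Lemma~\ref{lem:uc}(2) and interior Schauder estimates, these gradients are uniformly bounded in $C^{1/2}(\overline{B_1})$. Their number is therefore bounded.

Pass to a subsequence with constant dimension $q$, uniformly convergent gradients, and rescaled conductivities converging locally uniformly to a constant $\sigma_\infty>0$. The limits $p_a$ are harmonic in $B_1$ and have orthonormal gradients. We may assume $q\ge1$, since otherwise $h=0$ solves \eqref{eq:finite}.

The rescaled operators $\Gamma_k$ converge weakly to the compression of $\sigma_\infty^{-1}\Gamma_0$ to $L^2(B_1;\R^n)$. To see this, use
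\[
\langle\Gamma_kF,F\rangle=\sup_{v\in H_0^1}\Bigl(2\int_{B_1}F\cdot\nabla v\,dx-a_{\sigma_k}(v,v)\Bigr).
\]
Fixed test functions in $C_c^\infty(\R^n)$ give the lower limit. For the upper limit, the gradients of the maximizers are bounded in $L^2$ on the rescaled balls $B'$, which exhaust $\R^n$. Every weak limit is a gradient field in $L^2(\R^n)$, and lower semicontinuity gives the required bound.

Let $Y$ be the space of symmetric $q\times q$ matrices. Define $L_k,Q_k$ by \eqref{eq:LQ} with $p_a^k$ and $\Gamma_k$. On finite dimensional spaces of functions $h$, we have $L_k\to L$ and $Q_k\to\sigma_\infty^{-1}Q$. By \eqref{eq:series}, the matrix of $\mathcal P_h$ on $X_k$ is
\begin{equation}\label{eq:expansion}
\mathcal P^k(h)=L_k(h)-Q_k(h)+O(\|h\|_\infty^3),
\end{equation}
uniformly in $k$.

(3) \emph{Solution of the equations.} Let $Y_1$ be the range of $L$, and choose a finite dimensional $V_1\subset C_c^\infty(B_1)$ with $L(V_1)=Y_1$. By Lemma~\ref{lem:index} and compactness of the unit sphere of $Y_1^\perp$, there is a finite dimensional $V\subset C_c^\infty(B_1)$ on which $\lambda:Q$ has negative index at least $2\dim Y$ for every nonzero $\lambda\in Y_1^\perp$.

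The spaces $Z_k=V\cap\ker L_k$ have codimension at most $\dim Y$ in $V$. After passing to a subsequence, they converge to a subspace $Z$. Choose isomorphisms $I_k:Z\to Z_k$ converging to the inclusion of $Z$ in $V$. On $Z$, each of the forms $\lambda:Q$ has negative index at least $\dim Y$. Apply Lemma~\ref{lem:regular} to the projection of $Q|_Z$ onto $Y_1^\perp$. It follows that
\[
\Phi:Z\times V_1\to Y,\qquad \Phi(z,y)=L(y)-\sigma_\infty^{-1}Q(z),
\]
has a zero with surjective differential. If $Y_1=Y$, the origin is such a zero. Hence there are $c>0$ and a continuous map $\Sigma$ on the closed ball of radius $2c$ in $Y$ with $\Phi(\Sigma(\xi))=\xi$.

Let $b_k\in Y$ be the matrix of $\beta_k$. Its Euclidean norm is at most $qt_k$. Set
\[
s_k=(qt_k/c)^{1/2},\qquad \Phi_k(z,y)=s_k^{-2}\mathcal P^k(s_kI_kz+s_k^2y).
\]
Since $L_k(I_kz)=0$ exactly, \eqref{eq:expansion} shows that $\Phi_k\to\Phi$ uniformly on bounded sets. For large $k$, the continuous map
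\[
\xi\mapsto\xi-\Phi_k(\Sigma(\xi))+s_k^{-2}b_k
\]
takes the closed ball of radius $2c$ into itself. By Brouwer's theorem it has a fixed point. This gives $h_k\in V+V_1$ with $\mathcal P^k(h_k)=b_k$ and $\|h_k\|_{C^l}\le C\sqrt{t_k}$, where $C$ is independent of $k$.

For large $k$ we have $C\le\delta_k^{-1}$. Undoing the scaling gives a solution of \eqref{eq:finite} with the required bounds. This contradiction proves the lemma.\qed

\section{Approximation of a kernel by conducting tubes}\label{app:tubes}

We prove Lemma~\ref{lem:tubes}. Take a smooth triangulation of $\partial\Omega$ with simplices $C_a$ of diameter at most $1/k$, and set $\mu_{ab}=\int_{C_a\times C_b}J$. With $C_J=\|J\|_\infty|\partial\Omega|$, we have $\sum_b\mu_{ab}\le C_J|C_a|$. By slicing each simplex, we can choose pairwise disjoint smooth closed discs
\[
P_{ab}\subset\operatorname{int}C_a,\qquad |P_{ab}|\ge\frac{\mu_{ab}}{2C_J},\qquad b\ne a.
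\]

Let $B^{n-1}$ be the closed unit ball in $\R^{n-1}$. For $a<b$, join $P_{ab}$ to $P_{ba}$ by an embedded tube $\Theta_{ab}:B^{n-1}\times[0,1]\to\overline\Omega$ that meets the boundary only at its ends, transversally. Since $n\ge3$, the tubes can be chosen disjoint. Indeed, each one can narrow inside a thin boundary collar and then follow one of a family of disjoint arcs. By Moser's theorem \cite{DM}, two smooth volume forms of equal mass on a closed ball are related by a diffeomorphism isotopic to the identity. We may therefore reparametrize each tube so that both end maps have constant Jacobian.

Define a bounded nonnegative matrix field $A^0$, zero outside the tubes, by
\[
\int_\Omega A^0\nabla u\cdot\nabla u\,dx
=\sum_{a<b}\frac{\mu_{ab}}{|B^{n-1}|}\int_{B^{n-1}}\int_0^1|\partial_t(u\circ\Theta_{ab})|^2\,dt\,dy.
\]
Define the symmetric operator $\J_k$ by
\[
\langle\J_kf,f\rangle=\sum_{a<b}\frac{\mu_{ab}}{|B^{n-1}|}\int_{B^{n-1}}\bigl|f(\Theta_{ab}(y,1))-f(\Theta_{ab}(y,0))\bigr|^2\,dy.
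\]
For $0<s\le1$, the Cauchy--Schwarz inequality along the fibers gives
\[
0\le\Lambda_{A^0+sI}-\J_k\le\Lambda_{A^0+I}.
\]
Each $f_i$ has a Lipschitz extension that is affine in $t$ along every fiber. Using it as a competitor gives $\langle(\Lambda_{A^0+sI}-\J_k)f_i,f_i\rangle\le C_ks$. By \eqref{eq:positive}, $\Lambda_{A^0+sI}f_i\to\J_kf_i$ in $H^{-1/2}(\partial\Omega)$ as $s\to0$.

The lower bound on $|P_{ab}|$ and the constant Jacobians imply $\|\J_kf_i\|_\infty\le4C_J\|f_i\|_\infty$. For every continuous $v$, uniform continuity gives
\[
\langle\J_kf_i,v\rangle\to\frac12\iint J(x,y)\bigl(f_i(x)-f_i(y)\bigr)\bigl(v(x)-v(y)\bigr)\,ds(x)\,ds(y)=\langle\J f_i,v\rangle.
\]
Thus $\J_kf_i\to\J f_i$ weakly in $L^2(\partial\Omega)$, and hence strongly in $H^{-1/2}(\partial\Omega)$. Choosing $s=s_k$ sufficiently small and setting $A_k=A^0+s_kI$ completes the proof.\qed

\end{document}
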